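# Community detection in signed networks from balance alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Community detection in signed networks usually combines balance theory with a parametric model for the edge probabilities. We show that the model can be dropped. Assume only that edges are independent and that the network is strong- or weak-balanced in the probabilistic sense of Wang et al. [2025]. For every pattern of connection probabilities, the minimax excess frustration is of order $\sum_i\min(d_i,\sqrt{d_i})$, where $d_i$ are the expected degrees. Although minimizing frustration is NP-hard, we attain this rate in polynomial time under strong balance. Under weak balance we attain it up to a factor $\sqrt{\log\log d}$, where $d=\max_i d_i$, for any unknown number of communities. No low-rank, eigengap, expansion or margin condition is needed. A margin on the signs separates the two notions of balance. Under strong balance our estimator adapts to the optimal faster rate, whereas under weak balance any polynomial improvement would solve the planted clique problem.

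**Keywords:** Balance theory, correlation clustering, Massart noise, minimax rate, signed networks

## 1 Introduction

Signed networks record both friendly and hostile relations, and balance theory predicts how these relations are arranged. Strong balance yields two opposed factions [Cartwright and Harary, 1956], and weak balance yields any number of them [Davis, 1967]. Since observed signs are noisy, Tang and Zhu [2025] formulated strong balance for the distribution of a network. Wang et al. [2025] treated both notions and showed that each is equivalent to a partition of the nodes, with positive edges more likely than negative ones inside communities and less likely across them.

This definition restricts only the sign of each expected edge. Estimation methods assume much more, such as a block model [Cucuringu et al., 2021; Chen et al., 2026], a latent space [Tang and Zhu, 2025], or the signed block $\beta$-model (SBBM) of Wang et al. [2025], which has four parameters per node. We ask whether balance by itself permits optimal and efficient community detection when every pair of nodes has its own parameters.

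The obstacle is computational. The natural estimator minimizes the number of frustrated edges, which is NP-hard [Bansal et al., 2004]. With two communities and degrees of order $d$, the usual analysis of its semidefinite relaxation [Guédon and Vershynin, 2016] gives relative error $d^{-1/2}$. Rounding to a partition degrades this to $d^{-1/4}$; see Guruswami et al. [2023, Section 2.1]. In the worst case this square-root loss is as hard to avoid as Unique Games [Khot et al., 2007].

Earlier work on arbitrary graphs gets around the loss at a price. Makarychev et al. [2015] obtain cost $(1+\delta)\mathrm{OPT}+O_\delta(n\log^3n)$ against an adversary stronger than ours, but with a noise level bounded away from $1/2$. For two communities, Guruswami et al. [2023] need a common noise level and average degree of order $\log^3n$. Online matrix prediction [Hazan et al., 2012; Christiano, 2014] needs no such assumptions, but its predictions do not form a partition.

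In this paper we construct polynomial-time estimators that output a partition and rely on balance alone. Write $\Psi=\sum_i\min(d_i,\sqrt{d_i})$. Our results for the excess frustration are as follows.

| Assumption | Minimax risk | Risk in polynomial time |
|---|---|---|
| Strong balance | $\asymp\Psi$ | $O(\Psi)$ |
| Weak balance | $\asymp\Psi$ | $O(\Psi\sqrt{\log\log d})$ |
| Strong balance, margin $\theta$ | $O(n/\theta)$, sharp | $O(n/\theta)$ |
| Weak balance, margin $1/3$, complete graph | $O(n\log n)$ | not $O(n^{3/2-\nu})$, if planted clique is hard |

The first two rows hold for every pattern of connection probabilities, including bounded degrees and hubs. The main contribution is the upper bounds in the last column.

The method reads the edges once, in random order, and gives more weight to an edge when the current embedding is confident about it. Data-dependent weights of a related kind are used to learn halfspaces under Massart noise [Chen et al., 2020; Chandrasekaran et al., 2025]. The regularizer comes from Allen-Zhu et al. [2015], and the rounding from Goemans and Williamson [1995] and Charikar et al. [2005]. The new step is to match the weight to the regularizer. The weight then cancels the rounding loss, and the curvature of the regularizer absorbs the extra variance.

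**Notations.** Let $[n]=\{1,\dots,n\}$ with $n\ge2$. The letter $e=\{i,j\}$ denotes a pair of distinct nodes, and $X_e=X_{ij}$ for a symmetric matrix $X$. Powers of positive semidefinite matrices are defined spectrally, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1(\cdot)$ is an indicator. The letter $C$ denotes a universal constant that may change between lines.

## 2 Signed network and excess frustration

The entries $a_e\in\{1,-1,0\}$ of the signed adjacency matrix are independent, with $\mathbb P(a_e=\pm1)=p_e^\pm$. Put
$$p_e=p_e^++p_e^-,\qquad \delta_e=p_e^+-p_e^-,\qquad m_e=\delta_e/p_e,$$
where $m_e=0$ if $p_e=0$. We call $P=(p_e)$ the connection pattern. A fixed graph corresponds to $p_e\in\{0,1\}$. Define
$$d_i=\sum_{j\ne i}p_{ij},\qquad d=\max_id_i,\qquad \Psi=\sum_{i}\min(d_i,\sqrt{d_i}).$$
For a partition $\sigma$ of $[n]$, let $s_e(\sigma)=1$ if both ends of $e$ lie in one class, and $s_e(\sigma)=-1$ otherwise.

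**Definition 1 (Balance).** The network is *weak-balanced* if some partition $\sigma^*$ satisfies $s_e(\sigma^*)\delta_e\ge0$ for all $e$. It is *strong-balanced* if $\sigma^*$ can be chosen with at most two classes.

These are the global conditions in Propositions 1 and 2 of Wang et al. [2025], relaxed to allow ties and to let weak balance include strong balance. We write $s_e^*=s_e(\sigma^*)$.

An edge is *frustrated* by $\sigma$ if $a_e=-s_e(\sigma)$. Let $W(\sigma)=\{e:s_e(\sigma)\ne s_e^*\}$ be the set of misclassified pairs. The number of edges frustrated by $\sigma$ exceeds the number frustrated by $\sigma^*$ by $Z(\sigma)=\sum_{e\in W(\sigma)}a_es_e^*$.

**Definition 2 (Excess frustration).** The excess frustration of a fixed partition $\sigma$ is
$$\mathcal R(\sigma)=\mathbb EZ(\sigma)=\sum_{e\in W(\sigma)}|\delta_e|.$$

This is the pairwise community detection error, with each pair weighted by its signal. It is also the expected number of extra mistakes when $\sigma$ replaces $\sigma^*$ in predicting the signs of a new copy of the network. Some weighting is necessary, because balance allows a node to carry arbitrarily little information about its community.

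**Proposition 1.** *Fix any connection pattern $P$.*

*(i) Under weak balance, a partition $\tilde\sigma$ with the fewest frustrated edges satisfies $\mathbb E\mathcal R(\tilde\sigma)\le8\Psi$.*

*(ii) For every estimator $\hat\sigma$, even one that knows $P$, some strong-balanced network with pattern $P$ has $\mathbb E\mathcal R(\hat\sigma)\ge\Psi/100$.*

Proposition 1 follows from standard tools and identifies $\Psi$ as the minimax rate for both notions of balance. The difficulty is to reach this rate efficiently.

## 3 Reweighted balance embedding

### 3.1 Relaxation and weights

Fix a set $V\subseteq[n]$, an exponent $\alpha\in(0,1/2]$, and numbers $\lambda_i\ge2$ for $i\in V$. The two notions of balance correspond to the convex sets
$$\mathcal K_{\rm s}=\{X\in\mathbb R^{V\times V}:X\succeq0,\ X_{ii}=1\},\qquad \mathcal K_{\rm w}=\{X\in\mathcal K_{\rm s}:X_e\ge0\text{ for all }e\}.$$
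Under strong balance, take $\mathcal K=\mathcal K_{\rm s}$ and $X_e^*=s_e^*$. Under weak balance, take $\mathcal K=\mathcal K_{\rm w}$ and $X^*_e=(1+s_e^*)/2$. With unit diagonal, $X^*$ lies in $\mathcal K$ in both cases, and
$$m_e(X_e^*-X_e)=|m_e|\,|X_e^*-X_e|\qquad\text{for all }X\in\mathcal K\text{ and }e\subseteq V.\tag{1}$$
Thus $X^*$ is optimal for each pair separately, so it remains optimal under any nonnegative reweighting of the pairs.

We use the weight and the regularizer
$$\omega_e(X)=\max\big(1-|X_e|,\ n^{-4}\big)^{\alpha-1},\qquad H(X)=\frac1\alpha\operatorname{tr}\big[(\Lambda X\Lambda)^\alpha\big],$$
where $\Lambda=\operatorname{diag}(\lambda_i^{1/(2\alpha)})$. For $e=\{i,j\}$, put $\kappa_e=1/\min(\lambda_i,\lambda_j)\le1/2$.

**Proposition 2.** *Let $f$ be the sum of $H$ and a linear function. Then $f$ has a unique maximizer $X$ on $\mathcal K$, and $X$ is positive definite. Fix $e\subseteq V$ and let $x=1-|X_e|$. For $a\in\{-1,1\}$ and $0\le g\le x^{\alpha-1}$,*
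$$\max_{X'\in\mathcal K}\{f(X')+gaX'_e\}\le f(X)+gaX_e+2\kappa_e\,gx.$$

A bound based on uniform strong concavity would have an error term of order $g^2$, which explodes as $x\to0$. Proposition 2 replaces it by $gx\le1$.

### 3.2 Computing algorithm

Let $\mathcal E=\{e:a_e\ne0\}$, and let $\mathcal E_V$ be the set of edges with both ends in $V$. The algorithm takes $(\mathcal K,V,\alpha,\lambda)$ and an integer $L\ge1$.

**Algorithm 1.**

1. Give the edges independent arrival times $\tau_e$, uniform on $[0,1]$.
2. Process $\mathcal E_V$ in order of arrival, maintaining
$$X(u)=\arg\max_{X\in\mathcal K}\Big\{H(X)+\sum_{e\in\mathcal E_V:\ \tau_e<u}g_ea_eX_e\Big\}.$$
When $e$ arrives, choose $g_e$ with $\frac12\omega_e(X(\tau_e))\le g_e\le\omega_e(X(\tau_e))$. The choice follows a fixed rule that uses only $\mathcal E$, $e$, and the sequence of earlier signed edges.
3. Draw $U$ uniformly from $[0,1/2]$, and then independent vectors $\xi^1,\dots,\xi^L\sim N(0,X(U))$. Give node $i\in V$ the label $(\operatorname{sign}\xi_i^1,\dots,\operatorname{sign}\xi_i^L)$, and every other node the label $(1,\dots,1)$. Return the partition by labels.

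Let $D_i$ be the degree of $i$ in $\mathcal E$, and put $Q=\sum_i\sqrt{D_i}$. If $Q=0$, we return a single class. The *degree calibration* is
$$V=\{i:D_i\ge4/\alpha\},\qquad\lambda_i=\sqrt{\alpha D_i}.$$

**The estimator $\hat\sigma_{\rm w}$** runs Algorithm 1 on $\mathcal K_{\rm w}$ with the degree calibration and
$$L=\lceil\log_2(4+|\mathcal E|/Q)\rceil,\qquad\alpha=1/(2\log_2L).$$

**The estimator $\hat\sigma_{\rm s}$** runs it several times on $\mathcal K_{\rm s}$, with $L=1$ and $\alpha=1/2$. One run, $\hat\sigma_0$, uses the degree calibration. For each $\theta=2^{-k}$ with $0\le k\le\lceil\log_2n\rceil$, another run, $\hat\sigma_\theta$, uses $V=[n]$ and $\lambda_i=4/\theta$. We keep the output with the fewest frustrated edges.

Neither estimator needs tuning, and both run in polynomial time. The ellipsoid method finds a feasible point with objective gap $\eta$ in time polynomial in $n$ and $\log(1/\eta)$ [Grötschel et al., 1988]. By inequality (2) in the Appendix, its entries are within $2\sqrt\eta$ of those of $X(u)$. Taking $\eta=n^{-C}$ therefore yields admissible weights $g_e$. Errors do not accumulate, since $X(u)$ is defined from the weights actually chosen. In step 3, the approximation changes the probability of separating a pair by $O(L\eta^{1/4})$, which is negligible in the bounds below.

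## 4 Theoretical results

**Theorem 1.** *Every weak-balanced network satisfies*
$$\mathbb E\mathcal R(\hat\sigma_{\rm w})\le C\,\Psi\sqrt{\log\log(16+d)}.$$

The bound does not involve the number or sizes of the communities. When the expected degrees are comparable, the excess frustration per edge tends to zero whenever $d\to\infty$, however slowly relative to $n$.

Under strong balance the extra factor disappears, and the estimator also benefits from clear signs. For $\theta\in(0,1]$, let
$$N_\theta=\sum_ep_e\mathbf 1(|m_e|<\theta)$$
be the expected number of edges whose sign has bias less than $\theta$. We say the network has *margin* $\theta$ if $N_\theta=0$.

**Theorem 2.** *The partition $\hat\sigma_{\rm s}$ has at most two classes, and every strong-balanced network satisfies*
$$\mathbb E\mathcal R(\hat\sigma_{\rm s})\le C\min\Big\{\Psi,\ \inf_{0<\theta\le1}\Big(\frac n\theta+\theta N_\theta\Big)\Big\}.$$

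By Proposition 1, $\hat\sigma_{\rm s}$ is minimax rate-optimal for all connection patterns at once. With margin $\theta$, it attains in polynomial time the rate that Massart and Nédélec [2006] give for exhaustive risk minimization. In particular, on any fixed graph it misclassifies $O(n/\theta^2)$ edges in expectation, however the noise varies between edges.

The next result shows that this faster rate is sharp, and that it has no efficient analogue under weak balance.

**Theorem 3.** *(i) For $n^{-1/2}\le\theta\le1$, every estimator has risk at least $(n-1)/(64\theta)$ on some strong-balanced network with margin $\theta$.*

*(ii) Consider weak-balanced networks with $p_e=1$ and $|m_e|=1/3$ for all $e$. On this class, $\mathbb E\mathcal R(\tilde\sigma)\le Cn\log n$. Suppose that a randomized polynomial-time estimator has worst-case risk $O(n^{3/2-\nu})$ on it, for some $\nu\in(0,1/2]$. Then a polynomial-time algorithm finds, with probability tending to one, a clique of size $k=\lfloor N^{(1-\nu)/2}\rfloor$ in $G(N,1/2)$ with a planted $k$-clique.*

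The planted clique conjecture asserts that no such algorithm exists; see Berthet and Rigollet [2013] for its use in statistics. Under this conjecture, the exponent $3/2$ that Theorem 1 gives for dense networks is optimal in polynomial time, even with a constant margin.

Finally, the bounds control the unweighted error when all pairs carry comparable signal. Let $\operatorname{err}(\sigma)=|W(\sigma)|/\binom n2$.

**Corollary 1.** *Suppose $c\rho\le p_e\le\rho$ and $|m_e|\ge\theta$ for all $e$, where $c,\rho,\theta>0$. Under weak and strong balance, respectively,*
$$\mathbb E\operatorname{err}(\hat\sigma_{\rm w})\le\frac Cc\sqrt{\frac{\log\log(16+n\rho)}{n\rho\theta^2}},\qquad\mathbb E\operatorname{err}(\hat\sigma_{\rm s})\le\frac{C}{c\,n\rho\theta^2}.$$

This follows from $\mathcal R(\sigma)\ge c\rho\theta|W(\sigma)|$ and $\Psi\le n\sqrt{n\rho}$. In the SBBM, the margin condition holds with $\theta=\tanh t$ whenever $\beta_i^+-\beta_i^-\ge t$ and $\gamma_i^--\gamma_i^+\ge t$ for all $i$. The corollary uses neither the additive form of that model nor its number of communities.

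## 5 Discussion

Probabilistic balance is enough for efficient community detection at the minimax rate under strong balance, and within an iterated logarithm of it under weak balance. We do not know whether that factor can be removed. Our guarantees hold in expectation and use the independence of the edges. Algorithm 1 solves one convex program per edge, so large networks would need a faster implementation.

## Appendix: Technical proofs

### A.1 Proof of Proposition 2

The trace of a strictly concave function is strictly concave, so the maximizer $X$ is unique. Put $Y=\Lambda X\Lambda$. Suppose $X$ were singular. Since $\Lambda\succeq I$, for $t\in(0,1)$ we would have
$$H((1-t)X+tI)\ge(1-t)^\alpha H(X)+t^\alpha/\alpha.$$
Then $f$ would increase by at least $t^\alpha/\alpha-O(t)$, which is positive for small $t$. Hence $X\succ0$, and in particular $x>0$.

Fix $X'\in\mathcal K$ and put $Y'=\Lambda X'\Lambda$. Optimality gives $\langle\nabla f(X),X'-X\rangle\le0$, so
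$$f(X)-f(X')\ge B:=\tfrac1\alpha\operatorname{tr}Y^\alpha-\tfrac1\alpha\operatorname{tr}Y'^\alpha+\operatorname{tr}\big[Y^{\alpha-1}(Y'-Y)\big].$$
Let $(y_k,u_k)$ and $(y_l',u_l')$ be orthonormal eigenpairs of $Y$ and $Y'$. Then
$$B=\sum_{k,l}\langle u_k,u_l'\rangle^2\,y_k^\alpha\,h(y_l'/y_k),\qquad h(r)=r-1-\frac{r^\alpha-1}\alpha.$$
For each $r\ge0$, the quantity $(r^\alpha-1)/\alpha=\int_1^rt^{\alpha-1}dt$ is nondecreasing in $\alpha$. Since $\alpha\le1/2$, this gives $h(r)\ge(\sqrt r-1)^2$. Therefore
$$B\ge\sum_{k,l}\langle u_k,u_l'\rangle^2y_k^{\alpha-1}\big(\sqrt{y_l'}-\sqrt{y_k}\big)^2=\big\|(Y'^{1/2}-Y^{1/2})Y^{(\alpha-1)/2}\big\|_F^2.$$

Write $e=\{i,j\}$, choose $b\in\{-1,1\}$ with $bX_e=|X_e|$, and put $x'=1-bX_e'$. Let $v$ have entries $v_i=\Lambda_{ii}^{-1}/\sqrt2$ and $v_j=-b\Lambda_{jj}^{-1}/\sqrt2$, and zeros elsewhere. Then
$$v^\top Yv=x,\qquad v^\top Y'v=x',\qquad\|v\|_2^{2\alpha}\le\kappa_e.$$
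Hölder's inequality in the eigenbasis of $Y$ gives $v^\top Y^{1-\alpha}v\le x^{1-\alpha}\|v\|_2^{2\alpha}$. Hence
$$(\sqrt{x'}-\sqrt x)^2\le\|(Y'^{1/2}-Y^{1/2})v\|_2^2\le B\,v^\top Y^{1-\alpha}v\le B\kappa_ex^{1-\alpha},$$
and so
$$f(X)-f(X')\ge\frac{(\sqrt{x'}-\sqrt x)^2}{\kappa_ex^{1-\alpha}}.\tag{2}$$

Now write $x'=r^2x$ and $q=abgx^{1-\alpha}\in[-1,1]$. Since $X_e'-X_e=b(x-x')$, inequality (2) yields
$$f(X')-f(X)+ga(X_e'-X_e)\le x^\alpha\Big[q(1-r^2)-\frac{(r-1)^2}{\kappa_e}\Big].$$
The bracket is a concave quadratic in $r$, maximized at $r=1/(1+q\kappa_e)$. Its maximum is $q^2\kappa_e/(1+q\kappa_e)\le2\kappa_e|q|$. The claim follows because $|q|x^\alpha=gx$. ∎

### A.2 Uniform deviations

**Lemma 1.** *Let $\zeta_e\in[-1,1]$ be independent with $\mathbb P(\zeta_e\ne0)\le p_e$. Then*
$$\mathbb E\max_\sigma\Big|\sum_{e\in W(\sigma)}(\zeta_e-\mathbb E\zeta_e)\Big|\le8\Psi.$$

*Proof.* Let $I_e(\sigma)=(1+s_e(\sigma))/2$. Then $\mathbf 1(e\in W(\sigma))=s_e^*(I_e(\sigma^*)-I_e(\sigma))$. Also, $I_{ij}(\sigma)$ is the mean of $z_iz_j$ when each class of $\sigma$ receives an independent uniform sign. The maximum in the lemma is therefore at most $2\max_{z\in\{\pm1\}^n}|S(z)|$, where
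$$S(z)=\sum_{i<j}s_{ij}^*(\zeta_{ij}-\mathbb E\zeta_{ij})z_iz_j.$$
Since $S$ averages to zero over $z$, we have $\max|S|\le\max S+\max(-S)$. By symmetrization and Jensen's inequality, each of these two terms has mean at most
$$\sqrt{2\pi}\ \mathbb E\max_z\sum_{i<j}G_{ij}\zeta_{ij}z_iz_j,$$
where all variables named $G$ are independent standard normals.

The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with larger mean squared increments has the larger expected maximum [Vershynin, 2018, Theorem 7.2.11]. Condition on $\zeta$ and put $r_i^2=\sum_j\zeta_{ij}^2$. For sign vectors,
$$(z_iz_j-z_i'z_j')^2\le(z_i-z_i')^2+(z_j-z_j')^2,$$
so we may compare with $\sum_iG_ir_iz_i$, whose expected maximum is $\sqrt{2/\pi}\sum_ir_i$. Finally, $r_i^2$ is at most the number of nonzero $\zeta_{ij}$, an integer with mean at most $d_i$. Thus $\mathbb Er_i\le\min(d_i,\sqrt{d_i})$. ∎

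The last step also shows that $\mathbb EQ\le\Psi$.

For the analysis, give arrival times to non-edges as well. Define the loss on the edges not yet read at time $u$:
$$\mathcal R_u(\sigma)=\sum_{e\in W(\sigma)}|m_e|\,\mathbf 1(e\in\mathcal E,\ \tau_e\ge u).$$
For fixed $\sigma$ and $u$, its mean is $(1-u)\mathcal R(\sigma)$. Applying Lemma 1 conditionally on $U\le1/2$, every random partition $\hat\sigma$ satisfies
$$\mathbb E\mathcal R(\hat\sigma)\le2\,\mathbb E\mathcal R_U(\hat\sigma)+16\Psi.\tag{3}$$

**Lemma 2.** *For a fixed family $\Pi$ of partitions and $\theta\in(0,1]$,*
$$\mathbb E\max_{\sigma\in\Pi}\big[\tfrac14\mathcal R(\sigma)-\mathcal R_U(\sigma)\big]\le\log|\Pi|,\tag{4}$$
$$\mathbb E\max_{\sigma\in\Pi}\big[|Z(\sigma)-\mathcal R(\sigma)|-\tfrac12\mathcal R(\sigma)\big]\le\frac{2\log(2|\Pi|)}\theta+\frac{\theta N_\theta}2.\tag{5}$$

*Proof.* Both bounds use $\mathbb E\max_kY_k\le t^{-1}\log\sum_k\mathbb E\exp(tY_k)$ for $t>0$.

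Since $\exp(-y)\le1-y/2$ on $[0,1]$, independence gives $\mathbb E\exp(-\mathcal R_u(\sigma))\le\exp(-\mathcal R(\sigma)/4)$ for $u\le1/2$. This proves (4), with $t=1$.

For (5), take $t=\theta/2$. Since $\exp(y)\le1+y+y^2$ on $[-1,1]$,
$$\log\mathbb E\exp\big(\pm t(Z(\sigma)-\mathcal R(\sigma))\big)\le t^2\sum_{e\in W(\sigma)}p_e\le\frac t2\mathcal R(\sigma)+t^2N_\theta.$$
Summing the exponential moments over both signs and all $\sigma\in\Pi$ proves (5). ∎

### A.3 Analysis of Algorithm 1

Consider any run specified in Section 3.2, under the corresponding balance assumption, and let $\hat\sigma$ be its output. In every run $L^{2\alpha}\le2$. Define
$$\ell_e(X)=\omega_e(X)\,|X_e^*-X_e|,\qquad\varepsilon=Ln^{-2}+2^{-L}\mathbf 1(\mathcal K=\mathcal K_{\rm w}).$$

**Lemma 3.** *If step 3 rounds a matrix $X\in\mathcal K$, then each pair $e\subseteq V$ is misclassified with probability at most $2\ell_e(X)+\varepsilon$.*

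*Proof.* One Gaussian vector separates the ends of $e$ with probability $\phi/\pi$, where $\phi=\arccos X_e$. Moreover, $\phi/\pi\le\sin(\phi/2)\le\sqrt{1-X_e}$. Put $y=|X_e^*-X_e|$.

If $X_e^*=1$, the error probability is at most $\min(1,L\sqrt y)$. If $X_e^*=-1$, then $L=1$ and the same bound holds by symmetry. In both cases $y\ge1-|X_e|$. When $y<n^{-4}$, the bound is at most $Ln^{-2}$. Otherwise $\omega_e(X)\ge y^{\alpha-1}$, and
$$\min(1,L\sqrt y)\le(L^2y)^\alpha\le2\ell_e(X).$$

If $X_e^*=0$, then $\mathcal K=\mathcal K_{\rm w}$ and $y=X_e\in[0,1]$. By convexity, the error probability is
$$\Big(\frac12+\frac{\arcsin y}\pi\Big)^L\le\Big(\frac{1+y}2\Big)^L\le2^{-L}+y.$$
Here $y\le\ell_e(X)$, because $\omega_e\ge1$. ∎

Let $\mathbb E'$ denote expectation given $\mathcal E$. This conditioning fixes $V$, $\alpha$, $\lambda$ and $L$, and leaves the signs independent with means $m_e$. For $e\in\mathcal E_V$, put
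$$x_e=1-|X_e(\tau_e)|,\qquad\chi_e=\mathbf 1(\tau_e\le\tfrac12),\qquad w_e=\chi_eg_e|X_e^*-X_e(\tau_e)|,$$
and let $T=\mathbb E'\sum_{e\in\mathcal E_V}|m_e|w_e$, which is finite.

**Lemma 4.** *We have*
$$T\le\frac1\alpha\sum_{i\in V}\lambda_i+2\,\mathbb E'\sum_{e\in\mathcal E_V}\kappa_e\chi_eg_ex_e,\tag{6}$$
$$\mathbb E'\mathcal R_U(\hat\sigma)\le8T+\varepsilon|\mathcal E|+|\mathcal E\setminus\mathcal E_V|.\tag{7}$$

*Proof.* Before any edge arrives, the maximum in step 2 is at most $\alpha^{-1}\sum_i\lambda_i$, because $\operatorname{tr}Y^\alpha\le\sum_iY_{ii}^\alpha$ for $Y\succeq0$. At time $1/2$ it is at least $\sum_e\chi_eg_ea_eX_e^*$, because $X^*\in\mathcal K$ and $H\ge0$. Applying Proposition 2 at each arrival and summing gives
$$\sum_e\chi_eg_ea_e\big(X_e^*-X_e(\tau_e)\big)\le\frac1\alpha\sum_i\lambda_i+2\sum_e\kappa_e\chi_eg_ex_e.$$
Given $\mathcal E$ and all arrival times, $g_e$ and $X(\tau_e)$ depend only on earlier signs. We may therefore replace $a_e$ by $m_e$ when taking expectations, and (1) yields (6).

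For (7), fix $e\in\mathcal E_V$. Let $X^{-e}(u)$ be the path obtained with the same parameters and rule when $e$ never arrives. Given $\mathcal E$, this path is independent of $\tau_e$, and it equals $X(u)$ for $u\le\tau_e$. Thus
$$\begin{aligned}\mathbb E'\big[\ell_e(X(U))\mathbf 1(\tau_e\ge U)\big]&\le2\int_0^{1/2}\mathbb E'\ell_e(X^{-e}(u))\,du\\&=2\,\mathbb E'\big[\chi_e\ell_e(X(\tau_e))\big]\le4\,\mathbb E'w_e.\end{aligned}$$
Apply Lemma 3 conditionally on everything except the Gaussian vectors, multiply by $|m_e|\mathbf 1(\tau_e\ge U)$, and sum over $\mathcal E_V$. Each edge outside $\mathcal E_V$ contributes at most one. ∎

### A.4 Proofs of Theorems 1 and 2

We first bound any run that uses the degree calibration. We have $g_ex_e\le1$, $\mathbb E'\chi_e=1/2$ and $\kappa_{ij}\le1/\lambda_i+1/\lambda_j$. So (6) gives
$$T\le\sum_{i\in V}\Big(\frac{\lambda_i}\alpha+\frac{D_i}{\lambda_i}\Big)\le\frac{2Q}{\sqrt\alpha}.$$
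A node outside $V$ has $D_i\le2\sqrt{D_i/\alpha}$, so $|\mathcal E\setminus\mathcal E_V|\le2Q/\sqrt\alpha$. Next, $|\mathcal E|\le\sqrt n\,Q/2$ and $L\le2n$ give $Ln^{-2}|\mathcal E|\le Q$. In the weak case, the choice of $L$ gives $2^{-L}|\mathcal E|\le Q$. Hence (7) yields $\mathbb E'\mathcal R_U(\hat\sigma)\le20Q/\sqrt\alpha$, and (3) gives
$$\mathbb E\mathcal R(\hat\sigma)\le40\,\mathbb E[Q/\sqrt\alpha]+16\Psi.\tag{8}$$
When $Q=0$ we have $\mathcal R_U=0$, and $Q/\sqrt\alpha$ is read as zero.

*Proof of Theorem 1.* Let $\varphi(t)=\sqrt{\log\log(16+t)}$, so that $\alpha^{-1/2}\le C\varphi(|\mathcal E|/Q)$. This function is positive, increasing and concave on $[0,\infty)$. Therefore $\varphi(t)\le\varphi(t_0)(1+t/t_0)$ for every $t_0>0$. Take $t_0=1+d$. Since $\mathbb E|\mathcal E|\le\sum_id_i\le(1+d)\Psi$,
$$\mathbb E[Q/\sqrt\alpha]\le C\varphi(1+d)\Big(\mathbb EQ+\frac{\mathbb E|\mathcal E|}{1+d}\Big)\le2C\varphi(1+d)\Psi.$$
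Substituting into (8) proves the theorem. ∎

*Proof of Theorem 2.* With $\alpha=1/2$, inequality (8) gives $\mathbb E\mathcal R(\hat\sigma_0)\le C\Psi$. Since $Z(\hat\sigma_{\rm s})\le Z(\hat\sigma_0)$,
$$\mathcal R(\hat\sigma_{\rm s})\le\mathcal R(\hat\sigma_0)+2\max_\sigma|Z(\sigma)-\mathcal R(\sigma)|.$$
Lemma 1 with $\zeta_e=a_es_e^*$ proves the first bound.

For the second bound, fix $\theta$ on the grid and consider the run $\hat\sigma_\theta$, for which $\kappa_e=\theta/4$. We absorb the last term of (6) into its left side, in the spirit of Zimmert and Seldin [2021]. Since $|X_e^*|=1$, we have $\chi_eg_ex_e\le\min(w_e,\chi_e)$. Use the first of these bounds when $|m_e|\ge\theta$ and the second otherwise. Then (6) becomes
$$T\le\frac{8n}\theta+\frac T2+\frac\theta4\,\big|\{e\in\mathcal E:|m_e|<\theta\}\big|.$$
Hence $\mathbb ET\le16n/\theta+\theta N_\theta/2$.

Let $\Pi$ consist of the partitions with at most two classes, so $\log|\Pi|\le n$. Here $\mathcal E_V=\mathcal E$ and $\varepsilon|\mathcal E|\le1$, so (4) and (7) give
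$$\mathbb E\mathcal R(\hat\sigma_\theta)\le4(8\,\mathbb ET+1+n)\le C(n/\theta+\theta N_\theta).$$
Let $M$ be the maximum in (5). Then
$$\tfrac12\mathcal R(\hat\sigma_{\rm s})-M\le Z(\hat\sigma_{\rm s})\le Z(\hat\sigma_\theta)\le\tfrac32\mathcal R(\hat\sigma_\theta)+M,$$
so (5) transfers the bound to $\hat\sigma_{\rm s}$.

For general $\theta\ge1/n$, use a grid point in $(\theta/2,\theta]$ and the monotonicity of $N_\theta$. For $\theta<1/n$, the bound holds because $\mathcal R\le n^2$. ∎

### A.5 Proofs of Proposition 1 and Theorem 3

**Lemma 5.** *Fix $P$ and numbers $\theta_e\in[0,1]$. Draw $z$ uniformly from $\{\pm1\}^n$, and generate the strong-balanced network with $m_{ij}=z_iz_j\theta_{ij}$. If a node $i$ satisfies $\sum_jp_{ij}\theta_{ij}^2\le1/2$, then every estimator misclassifies each pair containing $i$ with probability at least $1/16$.*

*Proof.* Condition on all coordinates except $z_i$. Classifying a pair that contains $i$ is then a test between the two values of $z_i$. The two laws have Hellinger affinity
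$$A=\prod_j\Big(1-p_{ij}+p_{ij}\sqrt{1-\theta_{ij}^2}\Big)\ge1-\sum_jp_{ij}\theta_{ij}^2\ge\tfrac12.$$
By Le Cam's inequality, the average error of any test is at least $A^2/4$. ∎

*Proof of Proposition 1.* Since $Z(\tilde\sigma)\le0$, we have $\mathcal R(\tilde\sigma)\le\max_\sigma|Z(\sigma)-\mathcal R(\sigma)|$. Lemma 1 gives (i).

For (ii), put $t_i=(2\max(1,d_i))^{-1/2}$. Averaging over a uniformly random subset shows that some $F\subseteq[n]$ satisfies
$$\sum_{i\in F,\ j\notin F}p_{ij}t_i\ge\frac14\sum_id_it_i=\frac\Psi{4\sqrt2}.$$
Set $\theta_{ij}=t_i$ when $i\in F$ and $j\notin F$, and $\theta_e=0$ for pairs that do not cross $F$. Lemma 5 applies to every $i\in F$. The average risk over $z$ is therefore at least $\Psi/(64\sqrt2)\ge\Psi/100$. ∎

*Proof of Theorem 3.* For (i), take $p_e=1/(2n\theta^2)$ and $\theta_e=\theta$ in Lemma 5. The average risk is at least
$$\frac1{16}\binom n2\frac1{2n\theta}=\frac{n-1}{64\theta}.$$

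For (ii), apply (5) with $\theta=1/3$ to the family of all partitions, which has size at most $n^n$. Since $N_\theta=0$ and $Z(\tilde\sigma)\le0$, we get $\mathbb E\mathcal R(\tilde\sigma)\le12\log(2n^n)$.

Now take $G(N,1/2)$ with a planted $k$-clique $C_0$. Add $N$ new nodes, and plant $r=\lfloor N/k\rfloor$ disjoint $k$-cliques $C_1,\dots,C_r$ among them. Join every other pair that involves a new node independently with probability $1/2$. Relabel all $n=2N$ nodes uniformly at random. Independently give each edge the sign $+1$ with probability $2/3$, and give all remaining pairs the sign $-1$.

Given the cliques, the signs are independent, with mean $1/3$ inside a clique and $-1/3$ elsewhere. The network thus belongs to the stated class. Its communities are the cliques and the remaining singletons.

Run the assumed estimator $\hat\sigma$, and let $\mu(i)$ be the number of misclassified pairs containing $i$. Then $\sum_i\mu(i)=6\mathcal R(\hat\sigma)$. After relabeling, the joint law of the network and $C_l$ does not depend on $l$. Hence
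$$\mathbb E\sum_{i\in C_0}\mu(i)\le\frac{6\,\mathbb E\mathcal R(\hat\sigma)}{r+1}=O(kN^{1/2-\nu})=o(k^2).$$
With probability tending to one, some $i\in C_0$ has $\mu(i)\le k/10$. Its estimated class $S$ then satisfies $|S\triangle C_0|=\mu(i)\le k/10$.

By Hoeffding's inequality and a union bound, with probability tending to one every node outside $C_0$ has at most $0.6k$ neighbors in $C_0$ in the unsigned graph. Such a node has at most $0.7k$ neighbors in $S$, while a node of $C_0$ has at least $0.9k-1$. For large $k$, the set $C_0$ therefore consists exactly of the nodes with at least $0.8k$ neighbors in $S$. Apply this rule to every estimated class, and return a resulting set that is a $k$-clique of the original graph. ∎

## References

Allen-Zhu, Z., Liao, Z., and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*.

Bansal, N., Blum, A., and Chawla, S. (2004). Correlation clustering. *Machine Learning*, 56:89–113.

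Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Cartwright, D. and Harary, F. (1956). Structural balance: a generalization of Heider's theory. *Psychological Review*, 63:277–293.

Chandrasekaran, G., Kontonis, V., Stavropoulos, K., and Tian, K. (2025). Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.

Charikar, M., Guruswami, V., and Wirth, A. (2005). Clustering with qualitative information. *Journal of Computer and System Sciences*, 71:360–383.

Chen, S., Koehler, F., Moitra, A., and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*.

Chen, Y., Tang, W., and Zhu, J. (2026). Balanced stochastic block model for community detection in signed networks. arXiv:2602.14942.

Christiano, P. (2014). Online local learning via semidefinite programming. *STOC*.

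Cucuringu, M., Singh, A. V., Sulem, D., and Tyagi, H. (2021). Regularized spectral methods for clustering signed networks. *Journal of Machine Learning Research*, 22(264):1–79.

Davis, J. A. (1967). Clustering and structural balance in graphs. *Human Relations*, 20:181–187.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165:1025–1049.

Guruswami, V., Hsieh, J.-T., Kothari, P. K., and Manohar, P. (2023). Efficient algorithms for semirandom planted CSPs at the refutation threshold. arXiv:2309.16897.

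Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. *COLT*.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37:319–357.

Makarychev, K., Makarychev, Y., and Vijayaraghavan, A. (2015). Correlation clustering with noisy partial information. *COLT*.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, 34:2326–2366.

Tang, W. and Zhu, J. (2025). Population-level balance in signed networks. *Journal of the American Statistical Association*, 120:751–763.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y., Ye, S., Zhang, J., and Wang, J. (2025). Community detection in heterogeneous signed networks. arXiv:2512.06428.

Zimmert, J. and Seldin, Y. (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49.
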